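# Maximal inequalities via bracketing without adaptive truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Pollard's maximal inequality for sums of independent random elements under $\mathcal L^2$ bracketing, with the constant 71 reduced to 57. The proof chains along decreasing upper brackets. Their increments are nonpositive, so a one-sided exponential bound applies without truncation at any intermediate scale. Ossiander's functional central limit theorem for iid observations follows with no truncation at all. One step of the same construction, iterated, also recovers Pollard's abstract inequality under his assumptions.

*MSC:* primary 60E15; secondary 60G07, 60F17

## 1. Introduction

Chaining requires exponential bounds for the links of a chain, while $\mathcal L^2$ bracketing controls only their second moments. The established remedy is adaptive truncation: the links are cut off at a level that changes with the scale, and the discarded pieces are estimated separately. Pollard [7] organized this method as a recursion. His main approximation theorem [7, Theorem 6] is proved in Section 2 below by ordinary chaining.

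Let $\xi_1,\dots,\xi_n$ be independent random elements of a space $\mathcal X$, not necessarily identically distributed. For measurable real functions on $\mathcal X$ put
$$
\mathcal S_n g:=\sum_{j\le n}\bigl(g(\xi_j)-\mathbb Pg(\xi_j)\bigr),\qquad
\|g\|_p:=\Bigl(\sum_{j\le n}\mathbb P|g(\xi_j)|^p\Bigr)^{1/p},
$$
and $\nu_n:=\mathcal S_n/\sqrt n$. As in [7], $\mathbb P$ denotes expectation (outer expectation when necessary), and a set also stands for its indicator function.

**Definition 1.** *Let $\mathcal F$ be a subset of a vector space $\mathcal U$ of functions with norm $\|\cdot\|$. A $\delta$-bracketing is a finite partition of $\mathcal F$ into cells, together with maps $A_\delta,B_\delta:\mathcal F\to\mathcal U$, constant on each cell, such that $|f-A_\delta f|\le B_\delta f$ pointwise and $\|B_\delta f\|\le\delta$. The bracketing number $N(\delta)$ is the least possible number of cells.*

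Fix a minimal bracketing at each scale, and write $R_\delta f:=f-A_\delta f$ for the remainder. The bracketing numbers that occur are assumed finite, since otherwise the bounds say nothing. The best known consequence of a uniform bound for $\mathcal S_nR_\delta f$ is the following.

**Theorem 2** (Ossiander [5]). *Let the $\xi_j$ be iid with distribution $P$. Suppose the $\mathcal L^2(P)$ bracketing numbers $N_P$ of $\mathcal F\subseteq\mathcal L^2(P)$ satisfy $\int_0^1\sqrt{\log N_P(y)}\,dy<\infty$. Then $\nu_n$ converges in distribution in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process.*

The idea of the proofs is as follows. An exponential bound for the *upper* tail of $\mathcal S_ng$ needs only a second moment and an *upper* bound for $g$. If we approach $f$ through a decreasing sequence of upper brackets, every link is bounded above by zero, however heavy its tail. At the end of the chain we use
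$$
\mathcal S_nh\le \mathcal S_nv+\|v-h\|_1\qquad\text{whenever } h\le v, \tag{1}
$$
which is immediate from the definition of $\mathcal S_n$. Lower deviations for $f$ are upper deviations for $-f$, which gets a chain of its own. So we never need the other tail of any link.

## 2. The inequality for independent summands

One standard estimate is needed. Both its boundedness assumption and its conclusion are one-sided.

**Lemma 3.** *Let $\beta>0$, and let $\mathcal G$ be a finite set of functions with $g\le\beta$ and $\|g\|_2\le\sigma$. Then*
$$
\mathbb P\max_{g\in\mathcal G}\mathcal S_ng\le\beta\log\#\mathcal G+\sigma^2/\beta .
$$

*Proof.* Since $e^x\le1+x+x^2$ for all $x\le1$,
$$
\mathbb Pe^{g(\xi_j)/\beta}\le\exp\bigl(\mathbb Pg(\xi_j)/\beta+\mathbb Pg(\xi_j)^2/\beta^2\bigr).
$$
Independence gives $\mathbb Pe^{\mathcal S_ng/\beta}\le e^{\sigma^2/\beta^2}$. By Jensen's inequality, $\exp(\mathbb P\max_g\mathcal S_ng/\beta)\le\#\mathcal G\,e^{\sigma^2/\beta^2}$. Take logarithms. $\square$

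The next result is [7, Theorem 6], with 57 in place of 71.

**Theorem 4.** *Let $\xi_1,\dots,\xi_n$ be independent, let $N(\cdot)$ denote the bracketing numbers of $\mathcal F$ under $\|\cdot\|_2$, and let $H(N):=\sqrt{\log(2N)}$. Given $\delta>0$, set*
$$
\delta_i:=\delta/2^i,\qquad N_i:=N(\delta_i),\qquad \gamma_i:=H(N_iN_{i+1}),\qquad\beta_i:=\delta_i/\gamma_i,
$$
$$
\Delta_i:=\mathbb P\sup_{f\in\mathcal F}\bigl|\mathcal S_n\bigl((R_{\delta_i}f)\{B_{\delta_i}f\le\beta_i\}\bigr)\bigr|.
$$
*Then, for every $k\ge0$,*
$$
\Delta_0\le\Delta_k+57\int_{\delta_{k+2}}^{\delta_1}H(N(y))\,dy .
$$

*Proof.* We may suppose $k\ge1$. Write $A_i,B_i,R_i$ for the functions attached to $f$ at scale $\delta_i$, and let $T_i:=\{B_i\le\beta_i\}$. Only $T_0$ and $T_k$, which are part of the statement, will be used. Note that $\gamma_i$ is nondecreasing in $i$.

*The chain.* For $f\in\mathcal F$ and a sign $s=\pm1$, let $u_i:=\min_{j\le i}(sA_j+B_j)$. Then
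$$
sA_i-B_i\le sf\le u_{i+1}\le u_i\le sA_i+B_i. \tag{2}
$$
We chain from zero to a majorant of $h:=s(R_0T_0-R_kT_k)$. Put
$$
v_0:=0,\qquad v_i:=(u_i-sA_0)T_0\quad(1\le i\le k),
$$
and define $v_{k+1}$ by the second column of the table. The last two columns follow by subtraction.

| on the set | $v_{k+1}$ | $v_{k+1}-v_k$ | $v_{k+1}-h$ |
|---|---|---|---|
| $T_0T_k$ | $s(A_k-A_0)$ | $sA_k-u_k$ | $0$ |
| $T_0^cT_k$ | $B_k$ | $B_k$ | $B_k+sR_k$ |
| $T_k^c$ | $v_k$ | $0$ | $(u_k-sf)T_0$ |

By (2), the links $g_i:=v_{i+1}-v_i$ and the final gap satisfy
$$
|g_0|\le B_0T_0,\qquad -2B_i\le g_i\le0\quad(0<i<k),\qquad |g_k|\le B_kT_k, \tag{3}
$$
$$
0\le v_{k+1}-h\le2B_k(1-T_0T_k). \tag{4}
$$

*The links.* For each $i\le k$, (3) gives $g_i\le\beta_i$ and $\|g_i\|_2\le2\delta_i$. The function $g_i$ is determined by $s$ and the cells containing $f$ at scales $\delta_0,\dots,\delta_{i+1}$. It therefore ranges over at most $2N_0\cdots N_{i+1}\le\exp(\sum_{j\le i}\gamma_j^2)$ functions. Use Lemma 3 and $\beta_i\gamma_j^2\le\delta_i\gamma_j$ for $j\le i$, then $\sum_{i\ge j}\delta_i=2\delta_j$, to get
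$$
\sum_{i=0}^k\mathbb P\max_{f,s}\mathcal S_ng_i
\le\sum_{i=0}^k\delta_i\Bigl(\sum_{j\le i}\gamma_j+4\gamma_i\Bigr)
\le6\sum_{i=0}^k\delta_i\gamma_i. \tag{5}
$$

*The gap.* Since $1-T_0T_k\le B_0/\beta_0+B_k/\beta_k$, inequality (4) and Cauchy–Schwarz give $\|v_{k+1}-h\|_1\le2\delta_k(\gamma_0+\gamma_k)\le4\delta_k\gamma_k$. Thus, by (1),
$$
s\,\mathcal S_n(R_0T_0)\le s\,\mathcal S_n(R_kT_k)+\sum_{i=0}^k\mathcal S_ng_i+4\delta_k\gamma_k .
$$
Take suprema over $f$ and $s$, then expectations. By (5), $\Delta_0\le\Delta_k+10\sum_{i=0}^k\delta_i\gamma_i$. Finally, $\gamma_i\le\sqrt2H(N(y))$ for $y\le\delta_{i+1}$, and $\delta_i=4(\delta_{i+1}-\delta_{i+2})$, so
$$
\sum_{i=0}^k\delta_i\gamma_i\le4\sqrt2\int_{\delta_{k+2}}^{\delta_1}H(N(y))\,dy. \tag{6}
$$
The assertion follows because $40\sqrt2<57$. $\square$

**Corollary 5.** *In the setting of Theorem 4, $\Delta_0\le57\int_0^{\delta/2}H(N(y))\,dy$.*

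*Proof.* We have $\Delta_k\le2n\beta_k\to0$ as $k\to\infty$. $\square$

## 3. Ossiander's theorem without truncation

The two end links in the last proof are there only to match the indicators in the definitions of $\Delta_0$ and $\Delta_k$. For the central limit theorem we can use the chain $u_0\ge u_1\ge\cdots$ as it stands.

**Proposition 6.** *In the setting of Theorem 4,*
$$
\mathbb P\sup_{f\in\mathcal F}|\mathcal S_nR_\delta f|\le\mathbb P\max_{f\in\mathcal F}\mathcal S_nB_\delta f+34\int_0^{\delta/2}H(N(y))\,dy .
$$

*Proof.* By (2),
$$
sR_0\le u_{k+1}-sA_0=B_0+\sum_{i=0}^k(u_{i+1}-u_i),
$$
and the gap in this inequality has $\mathcal L^1$ norm at most $2\|B_{k+1}\|_1\le2\sqrt n\,\delta_{k+1}$. The links $u_{i+1}-u_i$ lie between $-2B_i$ and $0$ and are counted as before, so (5) holds for them. Apply (1), (5) and (6), noting that $24\sqrt2<34$, and let $k\to\infty$. $\square$

*Proof of Theorem 2.* We use the usual criterion [11, Theorems 1.5.4 and 1.5.7]. Processes with bounded paths converge in distribution in $\ell^\infty(\mathcal F)$ to a tight limit if their finite-dimensional distributions converge and they are asymptotically uniformly equicontinuous in probability for a semimetric under which $\mathcal F$ is totally bounded.

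Finiteness of $N_P$ gives bounded paths and total boundedness in $\mathcal L^2(P)$. The multivariate central limit theorem gives Gaussian finite-dimensional limits. It also shows that, for a fixed finite set $\mathcal G$ of functions with $Pg^2\le\sigma^2$,
$$
\lim_n\mathbb P\max_{g\in\mathcal G}\nu_ng\le\sigma\sqrt{2\log\#\mathcal G}. \tag{7}
$$
Indeed, the maxima have second moments at most $\sigma^2\#\mathcal G$, so their means converge to the mean of the corresponding Gaussian maximum, for which (7) is the elementary bound.

It remains to prove equicontinuity. Let $J(\delta):=\int_0^\delta H(N_P(y))\,dy$, which is at least $\delta H(N_P(\delta))$ and tends to zero with $\delta$. Choose the bracketings in $\mathcal L^2(P)$, independently of $n$. Division by $\sqrt n$ turns them into bracketings of $\mathcal F/\sqrt n$ under $\|\cdot\|_2$. Proposition 6 and (7) therefore give
$$
\limsup_n\mathbb P\sup_{f}|\nu_nR_\delta f|\le(34+\sqrt2)J(\delta).
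$$
The differences $A_\delta f-A_\delta f'$ with $P(f-f')^2<\delta^2$ form a symmetric set of at most $N_P(\delta)^2$ functions, each of $\mathcal L^2(P)$ norm at most $3\delta$. Applying (7) to this set, we obtain
$$
\limsup_n\mathbb P\sup_{P(f-f')^2<\delta^2}|\nu_nf-\nu_nf'|
\le2(34+\sqrt2)J(\delta)+6J(\delta)\le77J(\delta).
$$
Markov's inequality completes the proof. $\square$

## 4. The abstract version

Pollard also gave an axiomatic form of his inequality [7, Theorem 8]. Its axioms control only functions bounded on both sides, so the saving made in Section 2 is not available there. The result can still be recovered from the case $k=1$ of (3) and (4), by proceeding one scale at a time as he does.

Let $\mathcal U$ be a vector space of functions, let $\|\cdot\|$ and $\rho$ be nonnegative subadditive functionals on $\mathcal U$, and let $\mathfrak m$ be a nonnegative function of subsets of $\mathcal U$. In this section $G,H,D$ are arbitrary nonnegative increasing functions. The assumptions of [7] are these.

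- (i) For $g,g'\in\mathcal U$ and real $c$, both $g\{g'\le c\}$ and $g\{g'>c\}$ lie in $\mathcal U$.
- (ii) $|g|\le|g'|$ implies $\|g\|\le\|g'\|$ and $\rho(g)\le\rho(g')$.
- (iii) $\mathcal G\subseteq\mathcal G'+\mathcal G''$ implies $\mathfrak m(\mathcal G)\le\mathfrak m(\mathcal G')+\mathfrak m(\mathcal G'')$.
- (iv) $\mathfrak m(\mathcal G)\le\sigma H(\#\mathcal G)$ for every finite $\mathcal G$ whose members satisfy $\|g\|\le\sigma$ and $|g|\le\sigma/G(\#\mathcal G)$.
- (v) $\mathfrak m(\mathcal G)\le\mathfrak m(\mathcal W)+\sup_{w\in\mathcal W}\rho(w)$ whenever each $g\in\mathcal G$ has $|g|\le w$ for some $w\in\mathcal W$.
- (vi) $\rho(g\{|g|>\|g\|/t\})\le\|g\|D(t)$ for $g\in\mathcal U$ and $t>0$.

**Theorem 7.** *Assume (i)–(vi). Let $N(\cdot)$ denote the bracketing numbers of $\mathcal F\subseteq\mathcal U$ under $\|\cdot\|$, and put $M(y):=N(y)N(y/2)$. Let $\delta_i:=\delta/2^i$ and $\beta_i:=\delta_i/G(M(\delta_i))$, where $G(M(\delta))>0$ so that these levels are defined. Set $\Delta_i:=\mathfrak m\{(R_{\delta_i}f)\{B_{\delta_i}f\le\beta_i\}:f\in\mathcal F\}$. Then, for every $k\ge0$,*
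$$
\Delta_0\le\Delta_k+24\int_{\delta_{k+1}}^{\delta_1}\bigl[H(M(y))+D(G(M(y)))\bigr]\,dy .
$$

This implies [7, Theorem 8], which has an unspecified constant, the lower limit $\delta_{k+2}$, and $2G$ in place of $G$ in the integrand.

*Proof.* It suffices to treat $k=1$, then replace $\delta$ by $\delta_0,\dots,\delta_{k-1}$ in turn. Keep the abbreviations of Section 2, with the new levels $\beta_i$. Let $h:=R_0T_0-R_1T_1$, let $v^\pm$ be the function $v_2$ built for $s=\pm1$, and let $w:=v^++v^-$. These functions lie in $\mathcal U$ by (i), since $\min(g,g')=g'+(g-g')\{g-g'\le0\}$.

The pointwise inequalities (3) and (4) give $|v^\pm|\le B_0T_0+B_1T_1$ and
$$
0\le v^+-h\le w\le4B_1(1-T_0T_1)\le4(B_0T_0^c+B_1T_1^c).
$$
The last step holds because $B_1\le\beta_1\le\beta_0<B_0$ on $T_0^cT_1$.

As $f$ varies, each of $v^+$ and $w$ ranges over at most $M(\delta)$ functions. By (ii) and (iv), $\mathfrak m\{v^+\}\le2\delta H(M(\delta))$ and $\mathfrak m\{w\}\le4\delta H(M(\delta))$. By (ii) and (vi), $\rho(B_iT_i^c)\le\delta_iD(G(M(\delta_i)))$, whence $\rho(w)\le6\delta D(G(M(\delta_1)))$. Apply (iii) and (v) to $R_0T_0=R_1T_1+v^++(h-v^+)$ to obtain
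$$
\Delta_0\le\Delta_1+6\delta\bigl[H(M(\delta_1))+D(G(M(\delta_1)))\bigr].
$$
Since $6\delta=24(\delta_1-\delta_2)$ and $M$ is nonincreasing, this is the required bound. $\square$

## 5. Earlier work

Adaptive truncation grew out of work by Alexander, Bass, Ossiander and Pyke; see [1, 2, 5] and the account in [7, Section 6]. It underlies the textbook proofs in [11, Theorem 2.5.6] and [10, Lemma 19.34], as well as Talagrand's generic chaining version [8, Section 2.7]. The formulations of Theorems 4 and 7, including the levels $\beta_i$, are Pollard's.

The ingredients used here are known. Lemma 3 joins the one-sided moment generating function bound behind Bennett's inequality [3] to Pisier's use of Jensen's inequality [6]. Its two-sided counterpart is [7, Lemma 3]. The sub-gaussian lower tail of a sum of independent nonnegative variables with second moments is treated by Maurer [4]. Inequality (1) is the classical bracketing step.

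The closest construction I know is that of van de Geer and Lederer [9, Section 6]. They form running minima of upper brackets and running maxima of lower brackets, and they use the interchange of summations that appears in (5). They then bound the links in absolute value, and for that they truncate at every scale. What I believe to be new is matching the direction of the chain to the tail being estimated, which makes that truncation unnecessary.

In Pollard's proof of Theorem 4, each scale produces a truncated increment and two error terms. Each error term ranges over a possibly infinite class, and needs a domination argument, a maximal inequality and an $\mathcal L^1$ estimate. In Section 2 these intermediate error terms do not arise. All links are bounded by the single calculation (5), and there is one $\mathcal L^1$ estimate for the whole chain.
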